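# How Many Independent Costs Can Be Non-Normal When the Mean-Variance Model Solves Kataoka's Model?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For normal cost coefficients, the parametric quadratic program of the mean-variance model solves Kataoka's model at every confidence level $\gamma\in(\frac12,1)$. We ask what follows if it does so at one level only, in every dimension and for every polytope in the nonnegative orthant. The costs form an infinite independent sequence with finite positive variances. We assume that the standardized costs do not tend to zero in probability and that the number of nonzero means is not exactly one. We show that only finitely many costs can then be non-normal, and at most two unless $\gamma$ lies in a fixed countable set. Two non-normal costs are possible at every level, and three at infinitely many levels.

AMS Subject Classifications: 90C15, 90C20, 62E10, 33C15.

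Key Words: Stochastic Linear Programming, Mean-Variance Model, Value at Risk, Characterization of the Normal Law.

## 1. Introduction.

We are concerned with the stochastic linear program

$$P0\qquad \text{maximize } \xi^Tx \text{ subject to } x\in X .$$

Here $X\subset R^n_+$ is a nonempty polytope not containing the origin, and the cost vector $\xi$ has mean $c$ and covariance matrix $V$. Its components are the first $n$ terms of a fixed infinite sequence $\xi_1,\xi_2,\dots$, about which we assume:

(1) the $\xi_j$ are independent, with finite positive variances;

(2) the standardized costs $\zeta_j=(\xi_j-c_j)/\sqrt{V_{jj}}$ do not tend to zero in probability;

(3) the number of indices $j$ with $c_j\ne0$ is not exactly one.

Conditions (2) and (3) are automatic for identically distributed costs. If (3) fails, our results apply to the costs with mean zero.

Three deterministic models of $P0$ will be used. They are the mean-variance model of Markowitz [13], the P-model, and the model of Kataoka [11]:

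$$P3(\alpha)\qquad \text{maximize } \alpha c^Tx-\tfrac12x^TVx \text{ subject to } x\in X;$$

$$P4(\beta)\qquad \text{maximize } \Pr\{\xi^Tx\ge\beta\} \text{ subject to } x\in X;$$

$$P5(\gamma)\qquad \text{maximize } \theta \text{ subject to } \Pr\{\xi^Tx\ge\theta\}\ge\gamma,\ x\in X.$$

Let $\varphi(\alpha)$ be the unique solution of $P3(\alpha)$. Call a level $\gamma\in(\frac12,1)$ *exact* if, for every $n$ and $X$, some $\varphi(\alpha)$ with $\alpha\ge0$ solves $P5(\gamma)$. Call the P-model *exact* if the same is true of $P4(\beta)$ for every $n$, $X$ and $\beta<\max_Xc^Tx$. Kojima and Kaneko [12, Theorems 4 and 6] proved that for normal costs the P-model and all levels are exact.

A user of Kataoka's model needs only one level, and exactness of that level says only that one maximizer lies somewhere on the path $\varphi$. How much normality does this require? Under (1)–(3) we prove the following.

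- If some level is exact, only finitely many costs are non-normal. Identically distributed costs must therefore be normal.
- There is a countable set $E$, independent of the costs, such that an exact level $\gamma\notin E$ allows at most two non-normal costs.
- Every level is exact for some sequence with two non-normal costs. Infinitely many levels are exact for some sequence with three.
- If infinitely many levels are exact, or if the P-model is exact, all costs are normal.

Some condition like (2) is needed. If $\sum_j\Pr\{\xi_j\neq c_j\}<1-\gamma$, the objective of $P5(\gamma)$ is $c^Tx$, which $\varphi(\alpha)$ maximizes for large $\alpha$. We do not decide whether four non-normal costs can occur at a level in $E$, and we prove no converse in a fixed finite dimension.

Elliptical laws are known to make value at risk agree with the mean-variance model (Embrechts, McNeil and Straumann [8]). The converse theorems of Chamberlain [5] and of Schuhmacher, Kohrs and Auer [15] concern agreement for a whole class of preferences. Similarly, the characterizations of the normal law by Maxwell and Pólya (see Bryc [3]) use the whole distribution of linear forms.

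The closest result we know that uses a single functional is due to Braverman [1], [2]. For independent copies of a random variable, rotation invariance of one absolute moment of non-even order forces normality for linear forms in three variables, but not in two. Our hypothesis involves one quantile and nonnegative weights only, and it does not prescribe the value of that quantile. Piccioni, Kołodziejek and Letac [14] characterize the normal law by one quantile in a different setting, that of exponential families. Transform methods for linear forms go back to Linnik (see [10]).

Section 2 turns exactness into an identity, and Section 3 studies a phase function that appears in it. Section 4 attaches an exponent to each non-normal cost and shows that the phase is additive modulo $\pi$ on these exponents. The bound of two is proved in Section 5, and the examples are given in Section 6.

## 2. A Quantile Identity Implied by Exactness.

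After rescaling the variables $x_j$ we may take $V=I$. We use the following notation:

- $G$ is a standard normal variable independent of the costs, and $\Phi$ is its distribution function;
- $\kappa=\Phi^{-1}(\gamma)>0$, and $|x|$ is the Euclidean norm;
- $Q(x)=\max\{\theta:\Pr\{\xi^Tx\ge\theta\}\ge\gamma\}$ is the objective of $P5(\gamma)$;
- $h_j(t)=e^{t^2/2}\,\mathbb Ee^{it\zeta_j}-1$, so that $|h_j(t)|\le t^2e^{t^2/2}$.

**Theorem 1.**

*Suppose that $\gamma$ is exact, or that the P-model is exact and $\gamma\in(\frac12,1)$ is arbitrary. Then for every $n$ and all sufficiently small $s\in R^n_+$,*

$$\Pr\{s^T\zeta+\sqrt{1-|s|^2}\,G\le-\kappa\}=1-\gamma. \tag{4}$$

**Proof:** Put $\tilde Q(x)=\min\{Q(x),c^Tx\}$. Let $x,y\ge0$ satisfy $x\ne0$, $c^Ty\le c^Tx$ and $x^T(y-x)\ge0$. If $X$ is the segment $[x,y]$, then $\varphi(\alpha)=x$ for all $\alpha\ge0$. The first hypothesis thus gives $Q(x)\ge Q(y)$. The second gives $\Pr\{\xi^Tx\ge\beta\}\ge\Pr\{\xi^Ty\ge\beta\}$ for all $\beta<c^Tx$. In either case $\tilde Q(x)\ge\tilde Q(y)$.

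Now let $x(t)$, $0\le t\le1$, be a $C^1$ curve in the orthant on which $c^Tx$ is nonincreasing and $|x|^2$ has positive derivative. Consecutive points of a fine subdivision satisfy the conditions above, so

$$\tilde Q(x(0))\ge\tilde Q(x(1)). \tag{5}$$

We next produce a nearly normal linear form. By (2) and tightness, a subsequence of the $\zeta_j$ converges in law to a nonzero limit. This limit has mean zero and variance $\sigma^2\in(0,1]$. Take normalized sums of $l$ sufficiently distant terms of the subsequence and apply the central limit theorem to the limit law. We obtain finitely supported unit vectors $w^l\ge0$, whose supports move to infinity, such that $\zeta^Tw^l\to\sigma G$ in law.

If some mean is nonzero, enlarge $n$ so that two of $c_1,\dots,c_n$ are nonzero. For $s\in R^n$ with $|s|<1$, define $u(s)$ by

$$\mathbb E\,\Phi\Big(\frac{u(s)-s^T\zeta}{\sigma\sqrt{1-|s|^2}}\Big)=1-\gamma. \tag{6}$$

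By the implicit function theorem, $u$ is $C^1$. Since $\zeta_k$ is centered and independent of the other costs, $\partial_ku(s)=0$ whenever $s_k=0$. As $u(0)=-\sigma\kappa$, we have $u<0$ on $B=\{s\ge0:\sum s_j<\varepsilon\}$ for some $\varepsilon\in(0,1)$. We claim that for $s,s'\in B$,

$$c^Ts+u(s)\ge c^Ts'+u(s')\quad\text{if } c^Ts>c^Ts', \text{ or if all means are zero.} \tag{7}$$

Fix $\eta>0$ and put

$$s(t)=(1-t)s+ts',\qquad \rho(t)=(1+\eta t-|s(t)|^2)^{1/2},\qquad x(t)=s(t)+\rho(t)w^l .$$

For large $l$ we have $|x(t)|^2=1+\eta t$. If $\sum c_j^2<\infty$, then $c^Tw^l\to0$, and (5) applies for large $l$.

If $\sum c_j^2=\infty$, there are vectors $d\ge0$ of arbitrarily small norm, finitely supported beyond $w^l$, with $c^Td=\pm1$. Add $\ell(t)d$ to $x(t)$, where

$$\ell(t)=|c^Tw^l|\max\rho\mp\rho(t)c^Tw^l\ge0 .$$

The mean of the new curve is $c^Ts(t)$ plus a constant. Choose $d$ so small that $|x(t)|^2$ still has positive derivative and $|\ell(t)d|\le1/l$. Then (5) applies again.

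In both cases the limit laws of $\zeta^Tx(0)$ and $\zeta^Tx(1)$ have positive densities, so their quantiles converge. Letting $l\to\infty$ and then $\eta\to0$ in (5) gives (7).

If all means are zero, (7) says that $u$ is constant on $B$. Otherwise (7) shows that $\nabla u$ is a multiple of $c$ in the interior of $B$, and by continuity on all of $B$. Hence $u$ is constant on each slice $B\cap\{c^Ts=\mu\}$. On the $j$-th axis choose $k\ne j$ with $c_k\ne0$. There $\partial_ku=0$, and so $\nabla u=0$. Every nonempty slice meets an axis, and again $u=-\sigma\kappa$ on $B$.

Finally, at $s=(t,0,\dots,0)$ the left side of (6) equals

$$1-\gamma+\tfrac12\kappa\Phi'(\kappa)(\sigma^{-2}-1)t^2+o(t^2).$$

Thus $\sigma=1$, and (6) is (4). □

For a nonempty finite set $S$ of indices and $|s|<1$, put

$$L_S(s)=\operatorname{Im}\int_0^\infty\prod_{j\in S}h_j(s_jt)\,e^{-t^2/2+i\kappa t}\,\frac{dt}t .$$

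**Property 2.**

*The left side of (4) equals $1-\gamma-\pi^{-1}\sum_SL_S(s)$, where $S$ runs over the nonempty subsets of $\{1,\dots,n\}$. Under either hypothesis of Theorem 1, each $L_S$ vanishes for all small $s\ge0$.*

**Proof:** The variable in (4) has characteristic function $e^{-t^2/2}\prod_j(1+h_j(s_jt))$. Expanding the product in the Fourier inversion formula gives the first assertion. For the second, set the coordinates outside $S$ equal to zero and use induction on $|S|$. □

## 3. Some Properties of a Phase Function.

If each $h_j$ in $L_S$ is replaced by a power of $t$, we meet the integral

$$J(p,\kappa)=\int_0^\infty t^{p-1}e^{-t^2/2+i\kappa t}\,dt,\qquad p>0.$$

We shall see that $J\ne0$. Let $\omega(p,\kappa)$ be its continuous argument with $\omega(p,0)=0$; it is real-analytic. We write $\omega(p)$ when $\kappa$ is fixed, and put $\omega(0)=0$. Let

$$m(w)=(1-e^{-2w})^{-1/2}\exp\big(-pw+\tfrac12\kappa^2\tanh\tfrac w2\big).$$

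The formulas in (i) below are Nicholson-type formulas of the kind found by Durand [6] and by Elbert and Muldoon [7] for Hermite functions. We derive them in the form we need.

**Property 3.**

*Let $p,\kappa>0$.*

*(i) $J\neq0$, and with integrals over $(0,\infty)$,*

$$\frac{\partial\omega}{\partial\kappa}=\frac{\sqrt{\pi/2}}{\int m},\qquad \frac{\partial\omega}{\partial p}=\frac\pi2\,\frac{\int\big(2\Phi(\kappa\sqrt{\tanh(w/2)})-1\big)\,m(w)\,dw}{\int m}.$$

*(ii) $\omega$ is strictly increasing in each variable, $\partial^2\omega/\partial p^2<0$, and $0<\omega\le\kappa\sqrt p$. Also $\omega<\pi p/2$.*

*(iii) Uniformly for $\kappa$ bounded and $p$ bounded away from zero,*

$$\omega=\kappa\sqrt p-\Big(\frac\kappa4+\frac{\kappa^3}{24}\Big)p^{-1/2}+O(\kappa p^{-3/2}).$$

*(iv) If $p\to\infty$ and $\kappa^2/(4p)\to\sin^2\psi$ with $0<\psi<\pi/2$, then $\partial\omega/\partial p\to\psi$ and $\partial\omega/\partial(\kappa^2)\to\frac14\cot\psi$.*

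**Proof:** (i) Write $|J|^2$ and $\operatorname{Im}(\bar J\,\partial_pJ)$ as double integrals in $t_1,t_2$, and substitute $u=t_1t_2$, $v=t_1-t_2$. We have $\log t_1=\frac12\log u+\operatorname{arsinh}(v/2\sqrt u)$. The two quantities therefore become

$$\int_0^\infty u^{p-1}e^{-u}\int_{-\infty}^\infty\frac{f(u,v)\,e^{-v^2/2}}{\sqrt{v^2+4u}}\,dv\,du,$$

with $f=\cos\kappa v$ and $f=\sin(\kappa v)\operatorname{arsinh}(v/2\sqrt u)$, respectively. Insert the standard Bessel integrals [9, 6.671 and 8.432]

$$\frac{\frac\pi2+i\operatorname{arsinh}(v/2\sqrt u)}{\sqrt{v^2+4u}}=\int_0^\infty K_0(2y\sqrt u)e^{iyv}dy,\qquad K_0(2y\sqrt u)=\frac12\int_0^\infty e^{-2u\tau-y^2/(2\tau)}\frac{d\tau}\tau .$$

For fixed $u$, integrate in $v$ first. The remaining integrands are positive, and we may integrate in $u$. This gives $|J|^2=\frac2\pi I(\cosh)$ and $\operatorname{Im}(\bar J\,\partial_pJ)=I(\sinh)$, where

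$$I(f)=\sqrt{\tfrac\pi2}\,\Gamma(p)e^{-\kappa^2/2}\int_0^\infty(1+2\tau)^{-p}\int_0^\infty e^{-y^2/(2\nu^2)}f(\kappa y)\,dy\,\frac{d\tau}\tau,\qquad \nu^2=\frac\tau{1+\tau}.$$

For $\cosh$ the inner integral is $\sqrt{\pi/2}\,\nu e^{\kappa^2\nu^2/2}$. For $\sinh$ it has the additional factor $2\Phi(\kappa\nu)-1$. Put $1+2\tau=e^w$, so that $\nu^2=\tanh(w/2)$ and $\nu\,d\tau/\tau=(1-e^{-2w})^{-1/2}dw$. We obtain

$$|J|^2=\Gamma(p)e^{-\kappa^2/2}\int m>0,$$

together with the formula for $\partial\omega/\partial p$.

Integration by parts gives $\partial_\kappa^2J+\kappa\,\partial_\kappa J+pJ=0$. Hence

$$\operatorname{Im}(\bar J\,\partial_\kappa J)=e^{-\kappa^2/2}J(p,0)J(p+1,0)=\sqrt{\pi/2}\,\Gamma(p)e^{-\kappa^2/2}$$

by the duplication formula. This yields $\partial\omega/\partial\kappa$.

(ii) Since $m\ge(2w)^{-1/2}e^{-pw}$, we have $0<\partial\omega/\partial\kappa\le\sqrt p$. Thus $0<\omega\le\kappa\sqrt p$, and $\omega$ is continuous at $p=0$. By (i), $\partial\omega/\partial p$ is the mean, under the density $m/\int m$, of a strictly increasing function of $w$ with values in $(0,\pi/2)$. Its derivative in $p$ is minus the covariance of that function with $w$, and so is negative.

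(iii) For bounded $\kappa$, uniformly in $w>0$,

$$m=e^{-pw}(2w)^{-1/2}\big(1+(\tfrac12+\tfrac{\kappa^2}4)w+O(w^2)\big).$$

So $\partial\omega/\partial\kappa=\sqrt p-(\frac14+\frac{\kappa^2}8)p^{-1/2}+O(p^{-3/2})$. Now integrate in $\kappa$.

(iv) We have $p^{-1/2}m(v/p)\to(2v)^{-1/2}e^{-v\cos^2\psi}$, dominated by $(1+1/(2v))^{1/2}e^{-\delta v}$ for some $\delta>0$. It follows that $\partial\omega/\partial\kappa\sim\sqrt p\cos\psi$, which gives the second limit. Under the normalized limiting density, $2v\cos^2\psi$ has the law of $G^2$. With an independent copy $G'$ of $G$, we get $\partial\omega/\partial p\to\frac\pi2\Pr\{|G'|\le|G|\tan\psi\}=\psi$. □

## 4. Relationships among the Non-Normal Costs at an Exact Level.

Let $r$ be an even integer. We say that a cost *departs from normality by order $r$* if some moment of its standardization, of order at most $r$, fails to exist or differs from that of $G$. The normal law is determined by its moments, so every non-normal cost has such an $r$.

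A *kernel* is a measurable complex function $F$ on $(0,\infty)$ with $|F(t)|\le Ce^{-\delta t^2}$ for some $C,\delta>0$. It *annihilates* $h$ if

$$\operatorname{Im}\int_0^\infty h(st)F(t)\,\frac{dt}t=0\quad\text{for all small } s>0.$$

We use Landau's theorem [16, Chapter II, §5]: if $f\ge0$ and $\int_0^1f(t)t^{-z-1}dt$ has a finite abscissa of convergence, then this function of $z$ is singular at that real point.

**Property 4.**

*Let $\xi_j$ be non-normal. There are a real number $p_j\ge2$ and a complex number $a_j$ of modulus one such that every kernel $F$ annihilating $h_j$ satisfies*

$$\operatorname{Im}\int_0^\infty a_jt^{p_j}F(t)\,\frac{dt}t=0.$$

*If $\xi_j$ departs from normality by order $r$, then $p_j\le r$.*

**Proof:** Drop the index $j$. For real $z<2$ put

$$H(z)=H_1(z)+iH_2(z)=\int_0^1h(t)t^{-z-1}dt .$$

Let $p\ge2$ be the supremum of those $b$ for which both $H_1$ and $H_2$ extend real-analytically to $(0,b)$.

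We first show that $p\le r$. Suppose $p>r$. Assume that the moments of $\zeta$ through order $2k$ are those of $G$, where $2k+2\le r$; this holds for $k=1$. Let $T$ be the Taylor polynomial of $e^{-t^2/2}$ of degree $2k$, and put

$$f(t)=(-1)^{k+1}e^{t^2/2}\big(\mathbb E\cos t\zeta-T(t)\big).$$

The sign of the Taylor remainder of the cosine gives $f\ge0$. Moreover $f=(-1)^{k+1}\operatorname{Re}h+O(t^{2k+2})$ on $(0,1)$. The transform $\int_0^1ft^{-z-1}dt$ is therefore $\pm H_1(z)$ plus a function that is analytic for $z<2k+2$ and is $O(1/(2k+2-z))$.

By Landau's theorem the transform converges for all $z<2k+2$. It is $O(1/(2k+2-z))$ as $z\uparrow2k+2$, because $H_1$ is analytic at that point. Hence $\liminf_{t\to0}f(t)/t^{2k+2}<\infty$, and Fatou's lemma gives $\mathbb E\zeta^{2k+2}<\infty$. Consequently

$$h(t)=A_1t^{2k+1}+A_2t^{2k+2}+o(t^{2k+2}).$$

Now $(2k+1-z)H(z)\to A_1$ as $z\uparrow2k+1$, so analyticity forces $A_1=0$. In the same way $A_2=0$. By induction all moments through order $r$ are those of $G$, a contradiction. Thus $p\le r<\infty$.

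Next let $F$ annihilate $h$, and put

$$e(s)=\operatorname{Im}\int_0^{1/s}h(st)F(t)\,\frac{dt}t,\qquad \hat F(z)=\int_0^\infty t^{z-1}F(t)\,dt.$$

The function $e$ is bounded on $(0,\infty)$. For small $s$ it is the negative of the corresponding integral over $(1/s,\infty)$, so it is $O(s^N)$ for every $N$. Therefore $\int_0^\infty e(s)s^{-z-1}ds$ is analytic for all $z>0$. By Fubini's theorem, for $0<z<2$ it equals

$$H_1(z)\operatorname{Im}\hat F(z)+H_2(z)\operatorname{Re}\hat F(z).$$

This identity continues to $(0,p)$.

Suppose two annihilating kernels had values $\hat F(p)$ that are linearly independent over the reals. Cramer's rule would then continue $H_1$ and $H_2$ beyond $p$, which is impossible. So all these values lie on one line through the origin. We choose $a$ to rotate that line onto the real axis. □

For a finite nonempty set $S$ write

$$p_S=\sum_{j\in S}p_j,\qquad D_S=\sum_{j\in S}\omega(p_j,\kappa)-\omega(p_S,\kappa).$$

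**Theorem 5.**

*Assume (1)–(3), and suppose that some cost departs from normality by order $r$.*

*(i) If $\gamma$ is exact, then $D_S\in\pi\mathbb Z$ for every finite nonempty set $S$ of non-normal costs.*

*(ii) If some level is exact, at most $r/2$ costs are non-normal.*

*(iii) At most $r/2$ levels are exact, and the P-model is not exact.*

**Proof:** (i) By Property 2, $L_S(s)=0$ on a small box. Fix all coordinates but $s_j$. The other factors of the integrand form a kernel that annihilates $h_j$, so Property 4 allows us to replace $h_j(s_jt)$ by $a_jt^{p_j}$. Doing this for each $j\in S$ in turn gives $\operatorname{Im}\big(J(p_S,\kappa)\prod_{j\in S}a_j\big)=0$. That is,

$$\omega(p_S,\kappa)+\sum_{j\in S}\arg a_j\in\pi\mathbb Z. \tag{8}$$

Subtracting the relations (8) for the singletons of $S$ proves (i).

(ii) Take $k$ non-normal costs, numbered so that $p_1\le r$. Let $Z$ run through $0,\ p_2,\ p_2+p_3,\ \dots,\ p_2+\dots+p_k$. By Property 3(ii), the $k$ increments $\omega(p_1+Z)-\omega(Z)$ are positive and strictly decreasing. By (i), all are congruent modulo $\pi$ to the first one, which is $\omega(p_1)$. Hence

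$$(k-1)\pi<\omega(p_1)<\pi r/2,$$

and $k\le r/2$.

(iii) The numbers $p_1$ and $a_1$ do not depend on the level. As a function of $\kappa$, $\omega(p_1,\kappa)$ is strictly increasing with values in $(0,\pi r/2)$. So (8) with $S=\{1\}$ holds for at most $r/2$ values of $\kappa$. If the P-model were exact, Property 2 would give (8) for every $\kappa>0$. □

**Corollary.**

*Assume (1)–(3). If one level is exact, only finitely many costs are non-normal, and none is if the costs are identically distributed. If infinitely many levels are exact, or the P-model is exact, all costs are normal.*

## 5. At Most Two Non-Normal Costs outside a Countable Set of Levels.

Three exponents must satisfy four congruences, so we expect solutions only at special levels. To prove this we must exclude curves of solutions. We shall follow such a curve to $\kappa=0$, where the next result gives a contradiction.

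In this section $S$ runs over the nonempty subsets of $\{1,2,3\}$. A subscript $S$ on $p$, $y$, $\rho$ or $f$ denotes a sum over $S$.

**Property 6.**

*Let $y_1,y_2,y_3>0$ and $g_S=\sqrt{y_S}$. If real numbers $f_j$, $\rho_j$ and $\rho_0$ satisfy $f_Sg_S=\rho_S-\rho_0$ for all $S$, then they all vanish.*

**Proof:** For $\{j,k,l\}=\{1,2,3\}$ put

$$d_j=g_{123}-g_{kl},\qquad e_j=g_{jk}+g_{jl}-g_{123}-g_j .$$

Strict concavity of the square root gives $0<d_j<g_j$ and $e_j>0$. Since $g_{jk}^2+g_{jl}^2=g_{123}^2+g_j^2$, we have $(e_j+g_j)^2=g_j^2+2d_kd_l$. Thus $e_jg_j<d_kd_l$, and

$$\epsilon_j=\frac{e_jd_j}{d_kd_l}\in(0,1).$$

Add the equations for $S=\{1,2,3\}$ and $\{j\}$, and subtract those for $\{j,k\}$ and $\{j,l\}$. This gives $d_lf_k+d_kf_l=e_jf_j$. With $t_j=f_j/d_j$ and $t=t_1+t_2+t_3$, it reads $t=(1+\epsilon_j)t_j$. Therefore $t=t\sum_j(1+\epsilon_j)^{-1}$. The sum exceeds $3/2$, so $t=0$, and all $f_j$ vanish. Then $\rho_S=\rho_0$ for all $S$, which forces $\rho_0=\rho_j=0$. □

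Let $E$ be the set of levels $\gamma=\Phi(\kappa)$, $\kappa>0$, for which some $p_1,p_2,p_3>0$ satisfy $D_S\in\pi\mathbb Z$ for all $S$. This set does not depend on the costs.

**Theorem 7.**

*The set $E$ is countable. Under (1)–(3), if a level $\gamma\notin E$ is exact, then at most two costs are non-normal.*

**Proof:** The second assertion follows from Theorem 5(i). For the first, note that $D_S>0$ for $|S|\ge2$, by strict concavity. Fix positive integers $N_S$ for these four sets. It suffices to show that

$$Y=\{(p_1,p_2,p_3,\kappa)\in(0,\infty)^4:\ D_S=\pi N_S\text{ for }|S|\ge2\}$$

is countable.

Let $C\supset Y$ be the set defined by the three equations with $|S|=2$. We have $\partial D_{jk}/\partial p_j=\omega'(p_j)-\omega'(p_j+p_k)>0$. The Jacobian of $(D_{12},D_{13},D_{23})$ in $(p_1,p_2,p_3)$ therefore has the sign pattern

$$\begin{pmatrix}+&+&0\\+&0&+\\0&+&+\end{pmatrix},$$

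and its determinant is negative. So $C$ is an analytic curve that is locally a graph over $\kappa$, and it has countably many components. Since $D_{123}$ is analytic, each component either meets $Y$ in a countable set or lies in $Y$. Suppose that a component $C_0$ lies in $Y$.

Put $y_j=\kappa^2p_j$. We claim that the $y_j$ stay in a compact subset of $(0,\infty)$ on $Y\cap\{\kappa\le\bar\kappa\}$, for any $\bar\kappa$. First,

$$\pi\le D_{jk}<\omega(p_j)\le\sqrt{y_j}.$$

Property 3(iii) then gives $\omega(p)=\sqrt y+O(y^{-1/2})$ uniformly for $y=\kappa^2p\ge\pi^2$. At a given point, number the exponents so that $p_1\le p_2\le p_3$. Since $D_{23}$ increases with $p_3$,

$$D_{23}\ge2\omega(p_2)-\omega(2p_2)=(2-\sqrt2)\sqrt{y_2}+O(1).$$

This bounds $y_1$ and $y_2$. Next,

$$D_{123}-D_{13}-D_{23}=[\omega(p_{13})-\omega(p_3)]-[\omega(p_{123})-\omega(p_{23})]$$

is a positive multiple of $\pi$, by strict concavity. Hence

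$$\pi\le\omega(p_{13})-\omega(p_3)=\sqrt{y_1+y_3}-\sqrt{y_3}+O(y_3^{-1/2}),$$

which bounds $y_3$. The claim is proved.

The values of $\kappa$ on $C_0$ form an open interval. If its lower endpoint were positive, the claim would give a limit point of $C_0$ in $(0,\infty)^4$ at that endpoint. This point would belong to $C_0$, which is closed, contradicting openness. So $C_0$ contains a sequence along which $\kappa\to0$ and $y\to y^0\in(0,\infty)^3$.

Put $\nu=|y-y^0|+\kappa^2$ and $g_S=\sqrt{y^0_S}$. Along a subsequence,

$$\nu^{-1}\big(y-y^0,\ \kappa^2/2\big)\to(\rho,\rho_0)\ne0 .$$

By Property 3(iii),

$$\omega(p_S,\kappa)=g_S+\frac{y_S-y_S^0-\kappa^2/2}{2g_S}+O(\nu^2).$$

Each $D_S$ is constant on the sequence, so it equals its limit $\sum_{j\in S}g_j-g_S$. Subtracting this limit and dividing by $\nu$, we obtain

$$\frac{\rho_S-\rho_0}{g_S}=\sum_{j\in S}\frac{\rho_j-\rho_0}{g_j}\qquad\text{for all }S.$$

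This contradicts Property 6, with $f_j=(\rho_j-\rho_0)/g_j$. □

## 6. Exact Levels with Two and Three Non-Normal Costs.

A single exception can be written down directly. For $0<\epsilon<\frac16$, the density $\Phi'(y)(1+\epsilon(y^4-6y^2+3))$ has $h(t)=\epsilon t^4$. Since $\operatorname{Im}J(4,\sqrt3)=0$, one such cost among normal ones leaves (4) true at $\kappa=\sqrt3$. This corresponds to the familiar vanishing of the Cornish–Fisher kurtosis term at that level (cf. [4]). To obtain several exceptions at once, we use heavy tails.

**Property 8.**

*Let $\kappa>0$, $p>2$ and $k\ge1$ satisfy*

$$l\,\omega(p)-\omega(lp)\in\pi\mathbb Z\quad(1\le l\le k), \tag{9}$$

$$\cos2\omega(p)>\cos\pi p. \tag{10}$$

*Then there is a non-normal standardized law with the following property. If $\zeta_1,\dots,\zeta_k$ have this law and all other costs are normal, the costs being independent with arbitrary means and positive variances, then $\gamma=\Phi(\kappa)$ is exact.*

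**Proof:** Put

$$g(y)=\pi^{-1}\operatorname{Re}\big(e^{-i\omega(p)}J(p+1,-y)\big).$$

Rotate the path of integration to $\arg t=\mp\pi/8$ and rescale $t$ by $|y|$. Dominated convergence gives

$$|y|^{p+1}J(p+1,-y)\to\Gamma(p+1)e^{\mp i\pi(p+1)/2}\qquad(y\to\pm\infty).$$

Thus $|y|^{p+1}g(y)$ tends to the same positive multiple of $\cos(\omega(p)\pm\pi(p+1)/2)$ at the two ends. The product of these two cosines is $\frac12(\cos2\omega(p)-\cos\pi p)$, which is positive by (10). So $g$ is integrable and has one sign outside a compact set.

For a small $\epsilon\neq0$ of that sign, $\Phi'+\epsilon g$ is everywhere positive. By Fourier inversion its transform is

$$e^{-t^2/2}\big(1+\epsilon e^{-i\omega(p)}t^p\big),\qquad t\ge0.$$

It is therefore a non-normal probability density. Since $p>2$, it has mean zero and variance one.

For $S\subset\{1,\dots,k\}$ with $|S|=l$, the quantity $L_S(s)$ is a multiple of $\operatorname{Im}(e^{-il\omega(p)}J(lp,\kappa))$, which vanishes by (9). All other $L_S$ vanish because $h_j=0$ for $j>k$. By Property 2, (4) holds for all $s\ge0$ with $|s|<1$.

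Let $|s|\to1$. Since all the densities are positive, we get $Q(x)=c^Tx-\kappa\sqrt{x^TVx}$ for $x\ge0$. So $P5(\gamma)$ is the same problem as for normal costs, and $\gamma$ is exact by [12, Theorem 6(ii)]. □

**Theorem 9.**

*(i) Every $\gamma\in(\frac12,1)$ is exact for some sequence satisfying (1)–(3) with exactly two non-normal costs.*

*(ii) There are levels arbitrarily close to $1$ that are exact for some sequence satisfying (1)–(3) with exactly three non-normal costs. In particular, $E$ is infinite.*

*In both cases the non-normal costs can be taken identically distributed.*

**Proof:** (i) Fix $\kappa$. By Property 3(iii) and continuity, for each large integer $M$ there is a $p(M)$ with $2\omega(p)-\omega(2p)=\pi M$, and $p(M)\to\infty$. Squaring the expansion of the left side gives

$$p(M)=AM^2+B+o(1),\qquad \omega(p(M))=\frac{\pi M}{2-\sqrt2}+o(1),$$

where

$$A=\frac{\pi^2}{(2-\sqrt2)^2\kappa^2},\qquad B=\frac{(3+\sqrt2)(6+\kappa^2)}{24}.$$

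It remains to choose $M$ so that (10) holds.

If $A$ is irrational, Weyl's theorem shows that the pairs $(M/(2-\sqrt2),\,AM^2/2)$ are equidistributed modulo $\mathbb Z^2$. Along a subsequence, $\cos2\omega\to1$ and $\cos\pi p\to-1$.

If $A$ is rational, then $\kappa^2$ is transcendental because $\pi$ is, and so $B$ is irrational. Restrict $M$ to the multiples of a fixed integer chosen so that $AM^2$ is always even. Then $\cos\pi p\to\cos\pi B<1$, while $\cos2\omega\to1$ along a subsequence.

In both cases Property 8 applies with $k=2$.

(ii) Regard

$$\Theta=\Big(\frac{2\omega(p)-\omega(2p)}\pi,\ \frac{3\omega(p)-\omega(3p)}\pi,\ \frac{\omega(p)}\pi,\ \frac p2\Big)$$

as a function of $(p,\kappa^2)$. We work within bounded distance of the point $(L,2L)$, where $L\to\infty$. By Property 3(iv), the differential of $\omega(lp,\kappa)$ converges uniformly there to

$$l\psi_l\,dp+\tfrac14\sqrt{2l-1}\;d(\kappa^2),\qquad \psi_l=\arcsin\frac1{\sqrt{2l}},\quad l=1,2,3.$$

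Hence $v\mapsto\Theta((L,2L)+v)-\Theta(L,2L)$ converges, in $C^1$ on bounded sets, to a linear map $\Lambda:R^2\to R^4$.

The numbers $1,\sqrt3,\sqrt5$ are rationally independent, so no nontrivial integer combination of the rows of $\Lambda$ vanishes. By Kronecker's theorem, the range of $\Lambda$ is dense modulo $\mathbb Z^4$. The first two rows are linearly independent, since their determinant is a positive multiple of

$$2(\psi_1-\psi_2)(3-\sqrt5)-3(\psi_1-\psi_3)(2-\sqrt3)>0.39-0.30 .$$

Pass to a sequence of $L$ along which $\Theta(L,2L)\to\Theta_0$ modulo $\mathbb Z^4$. By density we can bring $\Theta_0+\Lambda v$ arbitrarily close to $(0,0,0,\frac12)$. A small correction of $v$, using the first two rows, then gives

$$\Theta_0+\Lambda v\equiv(0,0,\epsilon_1,\tfrac12+\epsilon_2)\pmod{\mathbb Z^4},\qquad|\epsilon_1|,|\epsilon_2|<\tfrac18 .$$

By the inverse function theorem there are $v_L\to v$ such that the first two coordinates of $\Theta((L,2L)+v_L)$ are integers. At these points (9) holds with $k=3$. For large $L$ we also have $\cos2\omega(p)>0>\cos\pi p$. So Property 8 applies, and $\kappa^2\sim2L\to\infty$. The resulting levels belong to $E$ by Theorem 5(i). □
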